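# Optimal Competitive Ratios for Online Resource Provisioning with Short-Term Predictions

Claude

*Autonomous unpublished manuscript*

A sensor with a limited battery must divide its energy over time without knowing how its channel will evolve. We study the general form of this problem: a fixed budget, $T$ slots with arbitrarily chosen concave revenues and rate limits, and exact predictions over a window of $w$ slots. Let $\theta$ bound the spread of the base prices, let $c$ bound the ratio of base price to average price, and put $N=\lceil T/w\rceil$. Liu et al. proved, for $w$ dividing $T$, that their algorithm CPA is $c\,F_N(\theta)$-competitive, where $F_N(y)=1+(N-1)(1-y^{-1/(N-1)})$. We prove that CPA with a smaller parameter is $F_N(c\theta)$-competitive. We also prove that no algorithm, even a randomized one, has a better guarantee in terms of $T,w,\theta,c$. The lower bound uses slots with a very small rate limit, which the model allows. When marginal revenues decay no faster than a known profile, we characterize the optimal ratio for every $N$ by a program in $2N$ variables. For Shannon data rates, CPA achieves a ratio of at most $F_N(\theta)+1/\sqrt2$ at every signal-to-noise ratio.

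CCS Concepts: • **Theory of computation** → **Online algorithms**

Additional Key Words and Phrases: Online resource provisioning, look-ahead, one-way trading, competitive analysis

## 1 INTRODUCTION

A battery-powered sensor that uploads data has to choose its transmission energy slot by slot. Energy spent on a poor channel is unavailable when a good one appears, while energy saved may never find a better use. Short-term channel forecasts ease this difficulty, and a system designer would like to know by how much.

Liu, Comden, Liu, and Yang [8] modeled the problem as online maximization of concave revenues under a budget, with a prediction window of $w$ slots. For arbitrarily determined states, their Theorem 4.2 shows that an algorithm called CPA is $c\,F_N(\theta)$-competitive. Here $N=T/w$, the parameter $\theta$ measures price fluctuation, $c$ measures curvature, and

$$F_1(y)=1,\qquad F_N(y)=1+(N-1)\left(1-y^{-1/(N-1)}\right)\quad(N\ge2).\tag{1}$$

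Without predictions, Lin et al. [7] had obtained the ratio $c(1+\ln\theta)$, and Sun et al. [9] lowered it to a value slightly above $1+\ln(c\theta)$.

Thus one bound benefits from predictions but is linear in $c$, while the other is logarithmic in $c$ but ignores predictions. Our goal is to *determine the best possible competitive ratio for every horizon, window, fluctuation, and curvature.* Throughout, predictions are exact and rate limits may depend on the state, as in Theorem 4.2 of [8].

Our contributions are as follows.

1. We prove that CPA achieves the ratio $F_N(c\theta)$, with $N=\lceil T/w\rceil$. For $c>1$ this is strictly smaller than the bounds of both [8] and [9] (Section 4.1).
2. We prove a matching lower bound for all $T,w,\theta,c$. It holds against randomized algorithms that respect the budget only in expectation (Section 4.2).
3. For revenues whose marginal values decay no faster than a given profile, we characterize the optimal ratio for every $N$. We deduce a bound independent of $c$ for Shannon rates. We also close the gap left in [7] for one-way trading with convex price elasticity and an unknown horizon (Section 5).

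## 2 MOTIVATIONAL EXAMPLE

Suppose that energy $x$ sent over a channel of gain $z$ delivers $W\ln(1+zx/N_0)$ units of data. Let $T=60$ and $w=5$, and let the gains vary by a factor of $\theta=10$. Suppose that all slots have the same power limit, at which the best channel has a signal-to-noise ratio of $1000$. Then $N=12$ and $c=1000/\ln1001\approx145$.

The guarantee of [8] is about $445$. This is far worse than the ratio $12$ obtained by giving each block of five slots an equal share of the battery. The guarantee of [9] is $8.34$ and is the same for every window size.

Theorem 4.1 below gives $6.32$, and no general guarantee in terms of $T,w,\theta,c$ can be smaller. Corollary 1 also uses the logarithmic form of the revenue and gives $3.30$.

## 3 PROBLEM FORMULATION

We use the model of [8].

### 3.1 System Model

**States and decisions.** A system has a finite state set $Z$, a horizon $T$, and a budget $\Delta>0$. In slot $t$ the state is $z_t\in Z$, and the controller spends $x_t\in[0,\delta_{z_t}]$. We call $\delta_z\in(0,\infty)$ the *rate limit* of state $z$.

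**Revenue.** Spending $x$ in state $z$ earns $R(x,z)$. This function is concave, nondecreasing, and differentiable in $x$, with $R(0,z)=0$. Its *base price* $P_z=R'(0,z)$ lies in $[m,M]$, where $m>0$, and $\theta=M/m$. The system has *curvature at most $c$*, where $c\ge1$, if

$$P_z\le c\,R(\delta_z,z)/\delta_z\qquad\text{for all }z\in Z.$$

The least such $c$ is the constant used in [8]. Marginal revenues may fall to zero.

**Level functions.** For $p\ge0$, let $\nu_z(p)$ be the length of the interval $\{x\in[0,\delta_z]:R'(x,z)>p\}$. This is the amount of resource that state $z$ can absorb at a marginal revenue above $p$.

### 3.2 Online Optimization Problem

For $t\le T$, define

$$\eta^*(t)=\max\Big\{\sum_{\tau\le t}R(x_\tau,z_\tau):\ 0\le x_\tau\le\delta_{z_\tau},\ \sum_{\tau\le t}x_\tau\le\Delta\Big\},\tag{P1}$$

with $\eta^*(0)=0$. The offline optimum is $\eta^*=\eta^*(T)$. The controller knows the system, and it chooses $x_t$ after seeing the states up to slot $\min\{t+w-1,T\}$.

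### 3.3 System Environment

The state sequence is arbitrary. An algorithm is *$\pi$-competitive*, for a number $\pi\ge1$, if on every sequence it spends at most $\Delta$ and earns at least $\eta^*/\pi$. In our lower bounds, algorithms may be randomized, and both requirements need hold only in expectation on each fixed sequence.

## 4 ONLINE ALGORITHM AND ITS OPTIMAL RATIO

### 4.1 The Guarantee of CPA

CPA is due to Liu et al. [8] and applies the CR-Pursuit rule of [7] to blocks of slots. Let $N=\lceil T/w\rceil$ and $s_n=\min\{nw,T\}$. Round $n\in\{1,\dots,N\}$ consists of the slots $\mathcal T_n=\{s_{n-1}+1,\dots,s_n\}$, all of which are visible when the round starts.

> **ALGORITHM 1: CPA($\pi$)** [8]
>
> **for** $n=1$ to $N$ **do**
>
> 1. Compute $D_n=\eta^*(s_n)-\eta^*(s_{n-1})$.
> 2. Choose $x_t\in[0,\delta_{z_t}]$ for $t\in\mathcal T_n$ to minimize $\sum_{t\in\mathcal T_n}x_t$ subject to $\sum_{t\in\mathcal T_n}R(x_t,z_t)\ge D_n/\pi$.
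> 3. Implement these decisions.

CPA($\pi$) earns $\eta^*/\pi$ by construction. It is therefore $\pi$-competitive whenever it is *feasible*, meaning that it never spends more than $\Delta$.

**THEOREM 4.1.** *In every system of curvature at most $c$, CPA($\pi$) is feasible and $\pi$-competitive for every $\pi\ge F_N(c\theta)$.*

The proof is in Appendix A and has three steps. First, we express the offline optimum as an integral over price levels, with at most $\Delta$ units of resource at each level. Second, we charge the spending of a round to the levels that it fills, at a rate set by the marginal revenue at which CPA stops. Third, we treat rounds in which this marginal revenue is below $m/c$. Such a round must contain a more valuable portion that CPA takes first, and we show that this portion pays for the excess. This last step removes the factor $c$.

The derivative of $F_N(e^s)$ in $s\ge0$ is at most one. Hence, for $c>1$,

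$$F_N(c\theta)\le F_N(\theta)+\ln c<c\,F_N(\theta),\qquad F_N(c\theta)\le\min\{N,\ 1+\ln(c\theta)\}.$$

The ratio of Sun et al. [9, Corollary 4.8] is

$$\alpha=\frac{\ln(c\theta)}{\ln(c\theta)-W_0\big(c\theta\ln(c\theta)/e\big)},$$

where $W_0$ is the Lambert function. Equivalently, $\ln(c\theta)=\alpha\big(1+\ln(1-1/\alpha)\big)$. The right side is less than $\alpha-1$, so $\alpha>1+\ln(c\theta)\ge F_N(c\theta)$. For fixed $N$, the ratio $\alpha$ is unbounded in $c\theta$, whereas ours never exceeds $N$.

### 4.2 A Matching Lower Bound

**THEOREM 4.2.** *Fix $T,w,\Delta,m,M$, and $c\ge1$. For every $1\le\pi<F_N(c\theta)$, there is a system with at most $N+1$ states and curvature at most $c$ in which no algorithm, deterministic or randomized, is $\pi$-competitive.*

The proof is in Appendix B. It presents $N$ geometrically increasing prices from $m/c$ to $M$ and may stop after any of them. Consecutive prices are separated by $w-1$ slots with a tiny rate limit, so the window never reveals the next price in time.

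The two theorems show that the optimal ratio is exactly $F_{\lceil T/w\rceil}(c\theta)$. In particular, replanning in every slot cannot improve on the worst case of planning in blocks.

With $w=1$, CPA is CR-Pursuit and its decision rule does not use $T$. Since $F_N(y)$ increases to $1+\ln y$, the optimal ratio with no predictions and an unknown horizon is exactly $1+\ln(c\theta)$.

## 5 REVENUE FUNCTIONS OF KNOWN SHAPE

The hard instances of Theorem 4.2 have marginal revenues that drop abruptly. Data rates do not behave this way, and further knowledge of the revenue gives better ratios. In this section and Appendix C, we choose units so that $m=\Delta=1$ and $M=\theta$.

A *shape* is a continuous, strictly decreasing function $\sigma:(0,1]\to[0,\infty)$ with $\sigma(1)=0$, extended by zero beyond $1$. Put

$$f(x)=\int_0^1\min\{x,\sigma(p)\}\,dp,\qquad f^*(\lambda)=\int_\lambda^\infty\sigma(p)\,dp .$$

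Then $f$ is concave and continuously differentiable, and $f'(\sigma(p))=p$ for $0<p\le1$. Also $f^*(\lambda)=\max_{x\ge0}\{f(x)-\lambda x\}$.

A system is *$\sigma$-regular* if $\nu_z(p)/\sigma(p)$ is nondecreasing on $(0,1)$ for every state $z$. Informally, no marginal revenue decays faster than that of a rescaled copy of $f$. No bound on $c$ is assumed.

Let $e_\lambda=\sigma$ for $\lambda<1$, and let $e_\lambda$ be the indicator of $(0,\lambda)$ for $\lambda\ge1$. Define

$$\Psi_N(\pi)=\sup\sum_{n=1}^N\frac{O_n-O_{n-1}-\pi b_nf^*(\lambda_n)}{\lambda_n},\qquad O_n=\int_0^\theta\min\Big\{1,\sum_{i\le n}b_ie_{\lambda_i}(p)\Big\}dp,\tag{P2}$$

where $O_0=0$. The supremum is over $b_1,\dots,b_N\ge0$ and $0<\lambda_1\le\dots\le\lambda_N\le\theta$.

**THEOREM 5.1.** *Let $\pi>1$. If $\Psi_N(\pi)\le\pi$, then CPA($\pi$) is feasible and $\pi$-competitive in every $\sigma$-regular system. If $\Psi_N(\pi)>\pi$, then there is a $\sigma$-regular system in which no algorithm, deterministic or randomized, is $\pi$-competitive.*

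The proof is in Appendix C.1. It shows that the worst rounds are rescaled copies of $f$ followed by linear revenues. Since $\Psi_N$ is nonincreasing, the optimal ratio is $\inf\{\pi>1:\Psi_N(\pi)\le\pi\}$.

We next give an explicit sufficient condition. For $\ell\in(0,1]$ and $\pi>1$, let

$$\xi(\ell)=f^{-1}\big(f^*(\ell)/\pi\big),\qquad \kappa(\ell)=\frac1{f'(\xi(\ell))},\qquad K(\pi)=\int_0^1\kappa(\ell)\,d\ell .$$

**PROPOSITION 1.** *In a $\sigma$-regular system, CPA($\pi$) is feasible and $\pi$-competitive whenever $\pi>1$ and $\pi\ge F_N(\theta)+K(\pi)-1$.*

The proof is in Appendix C.2. Curvature now costs only the additive term $K(\pi)-1$, which we evaluate in two applications.

**COROLLARY 1 (data collection).** *Let $R(x,z)=W\ln(1+zx/N_0)$, with any rate limits and any budget, and write $F=F_N(\theta)$. Then CPA($\pi$) is feasible and $\pi$-competitive for*

$$\pi=\tfrac12\Big(F+1+\sqrt{(F-1)^2+2}\Big)\le F+1/\sqrt2 .$$

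*For given $T,w,\theta$, no ratio below $F$ is achievable in all such systems.*

**COROLLARY 2 (price elasticity).** *Let $R(x,z)=x\,(P_z-\varphi_z(x))$, where $\varphi_z$ is convex, nondecreasing, and differentiable, $\varphi_z(0)=0$, and $R$ is nondecreasing on $[0,\delta_z]$. Let $\pi_\theta>1$ be the unique root of*

$$\pi=\ln\theta+\sqrt\pi\,\arcsin(1/\sqrt\pi).$$

*Then CPA($\pi_\theta$) is feasible and $\pi_\theta$-competitive for all $T$ and $w$. For each $\pi<\pi_\theta$ and all sufficiently large $N$, there is such a system in which no algorithm is $\pi$-competitive.*

The proofs are in Appendices C.3 and C.4. For price elasticity with an unknown horizon, Lin et al. [7] located the optimal ratio between $1+\ln\theta$ and $4/3+\ln\theta$. Corollary 2 identifies it as $\pi_\theta$.

## 6 PERFORMANCE ANALYSIS

Table 1 evaluates the guarantees at $\theta=10$. The entries are rounded values of the formulas above and are not simulation results. Dividing the budget equally among the rounds gives the ratio $N$, by concavity.

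**Table 1. Competitive ratios for $\theta=10$**

| $N$ | $c$ | Liu et al. [8] | Sun et al. [9] | Theorem 4.1 | Corollary 1 (Shannon rates only) |
|---|---|---|---|---|---|
| 4 | 2 | 5.22 | 4.14 | 2.89 | 2.87 |
| 4 | 10 | 26.08 | 5.70 | 3.35 | 2.87 |
| 4 | 100 | 260.75 | 7.98 | 3.70 | 2.87 |
| 12 | 2 | 6.16 | 4.14 | 3.62 | 3.30 |
| 12 | 10 | 30.78 | 5.70 | 4.76 | 3.30 |
| 12 | 100 | 307.76 | 7.98 | 6.13 | 3.30 |

The gain over [8] grows with the curvature, and the gain over [9] grows with the window size.

## 7 RELATED WORK

The problem descends from one-way trading [4]. Lin et al. [7] introduced concave revenues, the constant $c$, and CR-Pursuit. They also showed that a suitably tuned CR-Pursuit is optimal among deterministic algorithms when the horizon is unknown. If all marginal revenues lie in $[m,M]$, the optimal ratio for an unknown horizon is $1+\ln\theta$ [6, 9]. The logarithmic dependence on $c$ is due to Sun et al. [9].

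Known horizons with linear prices are treated in [4, 10], and batched arrivals in bipartite allocation are treated in [5]. Buchbinder et al. [1] gave competitive algorithms and lower bounds for Shannon rates on arbitrarily varying channels without predictions. Corollary 1 quantifies the effect of a prediction window for this revenue, up to an additive constant.

We borrow several ideas. CPA, the function $F_N$, and the AM–GM step in Lemma 3 come from [8]. Accounting by price levels is familiar from allocation with free disposal [2]. Lower bounds that stop an increasing price sequence early appear in [4, 7]. Optimal ratios tailored to a given concave function were obtained, in a different model, by Devanur and Jain [3]. Our proofs do not rely on any theorem from these papers.

## 8 CONCLUSION

With exact predictions and arbitrarily determined states, the optimal competitive ratio of online resource provisioning is $F_{\lceil T/w\rceil}(c\theta)$, and CPA attains it. CPA is also optimal for each class of $\sigma$-regular systems. Our lower bounds use states with small rate limits, so a system with one common rate limit may admit a better ratio. We have not treated prediction errors or the stationary environment of [8].

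## APPENDICES

## A PERFORMANCE ANALYSIS FOR CPA

Integrals are with respect to $p$ and run over $(0,M)$ unless limits are shown. We write $a_+=\max\{a,0\}$.

### A.1 Lemma 1

For a set $S$ of slots, let $V_S=\sum_{t\in S}\nu_{z_t}$. Let $G_S(x)$ be the largest revenue obtainable in $S$ with at most $x$ units of resource.

**LEMMA 1.** *For $x\ge0$, we have $G_S(x)=\int\min\{x,V_S\}$. If $0<x<V_S(0)$, then there is $\lambda\in(0,M]$ with $G_S(x)=\lambda x+\int_\lambda^MV_S$.*

PROOF. Each $\nu_z$ is nonincreasing and right-continuous, and $\nu_z(M)=0$. By Fubini's theorem,

$$R(x,z)=\int\min\{x,\nu_z\}\qquad(0\le x\le\delta_z).\tag{2}$$

Summing over $S$ gives $G_S(x)\le\int\min\{x,V_S\}$. Equality is clear for $x=0$. For $x\ge V_S(0)$, it is attained by $x_t=\nu_{z_t}(0)$.

Otherwise, let $\lambda=\inf\{p:V_S(p)\le x\}$. Then $0<\lambda\le M$ and $V_S(\lambda)\le x\le V_S(\lambda-)$. Choose $x_t\in[\nu_{z_t}(\lambda),\nu_{z_t}(\lambda-)]$ with sum $x$. By (2), these decisions earn

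$$\lambda x+\int_\lambda^MV_S=\int\min\{x,V_S\}.\qquad\square$$

### A.2 Lemma 2

Fix a state sequence. Write $V_n=V_{\mathcal T_n}$ and $G_n=G_{\mathcal T_n}$, and define

$$\mu_0=0,\qquad\mu_n=\min\{\Delta,V_1+\dots+V_n\},\qquad h_n=\mu_n-\mu_{n-1}.$$

Each $\mu_n$ is nonincreasing in $p$. Lemma 1 gives $\eta^*(s_n)=\int\mu_n$, so

$$D_n=\int h_n,\qquad0\le h_n\le V_n,\qquad\sum_nh_n\le\Delta.\tag{3}$$

In particular, $D_n\le\int V_n=G_n(V_n(0))$, so Step 2 of CPA has a solution. Let $X_n$ be the resource spent in round $n$. It is the least $x$ with $G_n(x)\ge D_n/\pi$. By continuity, $G_n(X_n)=D_n/\pi$.

**LEMMA 2.** *Let $\pi>1$. For each round $n$, there is $\lambda_n\in(0,M]$ such that*

$$\pi\lambda_nX_n=\int h_n-\pi\int_{\lambda_n}^MV_n.\tag{4}$$

*Consequently,*

$$\pi X_n\le\frac1{\lambda_n}\int_0^{\lambda_n}h_n\le\frac1M\int(\Delta-\mu_{n-1}).\tag{5}$$

PROOF. If $D_n=0$, then $X_n=0$ and we take $\lambda_n=M$. Otherwise $0<D_n/\pi<G_n(V_n(0))$, so $0<X_n<V_n(0)$. Lemma 1 then gives (4).

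The first inequality in (5) follows from $h_n\le\pi V_n$. For the second, note that $h_n\le\Delta-\mu_{n-1}$. The latter function is nondecreasing in $p$, so its average over $(0,\lambda_n)$ is at most its average over $(0,M)$. $\square$

### A.3 Lemma 3

The next lemma reduces feasibility to an inequality about a single state. That inequality is linear in the level function, so it also holds for a whole round.

**LEMMA 3.** *Let $N\ge2$, $\pi>1$, and $\beta\in(0,M]$. Let $k$ be a measurable function with $k\ge1/\beta$ on $(0,\beta)$ and $k=1/M$ on $[\beta,M)$. Suppose that, for every state $z$ and every $\lambda\in(0,\beta)$,*

$$\int\nu_z\,(1-\lambda k)_+\le\pi\int_\lambda^M\nu_z.\tag{6}$$

*Then*

$$\pi\sum_{n=1}^NX_n\le\Delta\Big(\int_0^\beta k+F_N(M/\beta)-1\Big).$$

PROOF. We may assume that $\int_0^\beta k<\infty$. We assign to each round a number $a_n\in[\beta,M]$ and a weight function $k_n$.

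*Rounds $n<N$ with $\lambda_n\ge\beta$.* Put $a_n=\lambda_n$. Let $k_n=1/a_n$ on $(0,a_n)$ and $k_n=0$ elsewhere. By (5), $\pi X_n\le\int h_nk_n$.

*Rounds $n<N$ with $\lambda_n<\beta$.* Call these rounds *low*. Put $a_n=\beta$ and $k_n=k$. Using (4), (3), and then (6) summed over $\mathcal T_n$, we get

$$\lambda_n\Big(\pi X_n-\int h_nk\Big)=\int h_n(1-\lambda_nk)-\pi\int_{\lambda_n}^MV_n\le\int V_n(1-\lambda_nk)_+-\pi\int_{\lambda_n}^MV_n\le0.$$

So again $\pi X_n\le\int h_nk_n$.

*Round $N$.* Put $a_N=M$ and $k_N=1/M$. By (5), $\pi X_N\le\int(\Delta-\mu_{N-1})k_N$.

The nonnegative functions $h_1,\dots,h_{N-1},\Delta-\mu_{N-1}$ sum to $\Delta$ at every $p$. Hence

$$\pi\sum_nX_n\le\Delta\int\max_nk_n.\tag{7}$$

Sort the numbers $a_n$ as $\beta\le a_{(1)}\le\dots\le a_{(N)}=M$.

If no round is low, the integral of $\max_nk_n$ over $(0,a_{(1)})$ equals $1$, which is at most $\int_0^\beta k$. If some round is low, then $a_{(1)}=\beta$ and $\max_nk_n=k$ on $(0,\beta)$. In both cases this interval contributes at most $\int_0^\beta k$.

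On $(a_{(i-1)},a_{(i)})$, each $k_n$ equals $0$, $1/M$, or $1/a_n$ with $a_n\ge a_{(i)}$. Thus $\max_nk_n\le1/a_{(i)}$ there. By the AM–GM inequality, these intervals contribute at most

$$\sum_{i=2}^N\Big(1-\frac{a_{(i-1)}}{a_{(i)}}\Big)\le(N-1)\Big(1-\big(a_{(1)}/M\big)^{1/(N-1)}\Big)\le F_N(M/\beta)-1.$$

Substituting both bounds into (7) proves the lemma. $\square$

### A.4 Proof of Theorem 4.1

Put $y=c\theta$. If $N=1$, CPA spends the least resource that earns $\eta^*/\pi$, which is at most $\Delta$. If $y=1$, every revenue equals $Mx$, and CPA spends $\eta^*/(\pi M)\le\Delta$.

Assume now that $N\ge2$ and $y>1$. Applying $(N-1)(1-u)\ge1-u^{N-1}$ with $u=y^{-1/(N-1)}$ gives

$$\pi\ge F_N(y)\ge2-1/y>1.\tag{8}$$

We use Lemma 3 with $\beta=m/c=M/y$ and $k=1/\beta$ on $(0,\beta)$. To check (6), fix $z$ and $\lambda=s\beta$ with $0<s<1$. Write

$$A=\int_0^\lambda\nu_z,\qquad B=\int_\lambda^\beta\nu_z,\qquad C=\int_\beta^M\nu_z.$$

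By (2) and the curvature bound, $A+B+C=R(\delta_z,z)\ge\beta\delta_z$. Also $A\le\lambda\delta_z=s\beta\delta_z$. Therefore $A\le s(A+B+C)$, that is,

$$(1-s)A\le s(B+C).$$

The left side of (6) then satisfies

$$(1-s)(A+B)+\Big(1-\frac sy\Big)C\le B+\Big(1+s-\frac sy\Big)C\le\Big(2-\frac1y\Big)(B+C)\le\pi(B+C),$$

where the last step is (8). This proves (6).

Since $\int_0^\beta k=1$, Lemma 3 yields $\sum_nX_n\le\Delta F_N(y)/\pi\le\Delta$. $\square$

## B LOWER BOUND

### B.1 Lemma 4

Call a state *$\epsilon$-idle* if its rate limit is at most $\epsilon$.

**LEMMA 4.** *Suppose that a system contains an $\epsilon$-idle state and states with revenues $R_1,\dots,R_J$, where $J\le N$ and repetitions are allowed. Let $O_j$ be the offline optimum for $R_1,\dots,R_j$ with budget $\Delta$, and let $O_0=0$. Put $R_j^*(\lambda)=\max_x\{R_j(x)-\lambda x\}$. If some algorithm is $\pi$-competitive, even only in expectation, then for all $0<\lambda_1\le\dots\le\lambda_J$,*

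$$\sum_{j=1}^J\frac{O_j-O_{j-1}-\pi R_j^*(\lambda_j)}{\lambda_j}\le\pi\Delta+\frac{\pi MT\epsilon}{\lambda_1}.\tag{9}$$

PROOF. Put $t_i=(i-1)w+1$, which is at most $T$ for $i\le J$. Let sequence $j$ have revenue $R_i$ in slot $t_i$ for each $i\le j$, and the idle state in all other slots.

For $i\le j<J$, sequences $j$ and $J$ agree before slot $t_{j+1}$, and $t_i+w-1<t_{j+1}$. So $x_{t_i}$ has the same distribution on both sequences. Denote its mean by $u_i$. The budget constraint on sequence $J$ gives $\sum_iu_i\le\Delta$.

The idle slots earn at most $MT\epsilon$ in total, and $R_i(x)\le\lambda_ix+R_i^*(\lambda_i)$. Competitiveness on sequence $j$ therefore implies

$$O_j/\pi\le\sum_{i\le j}\big(\lambda_iu_i+R_i^*(\lambda_i)\big)+MT\epsilon.$$

Multiply this inequality by $1/\lambda_j-1/\lambda_{j+1}\ge0$, with $1/\lambda_{J+1}=0$, and sum over $j$. The result is

$$\frac1\pi\sum_j\frac{O_j-O_{j-1}}{\lambda_j}\le\sum_iu_i+\sum_i\frac{R_i^*(\lambda_i)}{\lambda_i}+\frac{MT\epsilon}{\lambda_1},$$

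which gives (9). $\square$

### B.2 Proof of Theorem 4.2

The hypothesis forces $N\ge2$. For $j=1,\dots,N$, put $q_j=(m/c)(c\theta)^{(j-1)/(N-1)}$ and

$$R_j(x)=q_jx+(m-q_j)_+\,\epsilon\,\big(1-e^{-x/\epsilon}\big),\qquad0\le x\le\Delta.$$

This function is concave, increasing, and smooth. Its base price is $\max\{q_j,m\}$, which lies in $[m,M]$ and is at most $cq_j$. Its average price is at least $q_j$. Add an idle state with revenue $mx$ on $[0,\epsilon]$. The resulting system has curvature at most $c$.

Take $\lambda_j=q_j$ in Lemma 4. We have $0\le R_j^*(q_j)\le m\epsilon$ and $q_j\Delta\le O_j\le q_j\Delta+jm\epsilon$. As $\epsilon\to0$, the left side of (9) tends to

$$\Delta\Big(1+\sum_{j=2}^N\big(1-q_{j-1}/q_j\big)\Big)=\Delta F_N(c\theta).$$

The right side tends to $\pi\Delta$, which is smaller. Thus (9) fails for small $\epsilon$, and no algorithm is $\pi$-competitive in that system. $\square$

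## C PERFORMANCE ANALYSIS FOR KNOWN SHAPES

Recall that $m=\Delta=1$ and $M=\theta$.

### C.1 Proof of Theorem 5.1

*Upper bound.* Fix a state sequence and take $\lambda_n$ from Lemma 2. Define

$$b_n=\begin{cases}V_n(\lambda_n)/\sigma(\lambda_n),&\lambda_n<1,\\V_n(0),&\lambda_n\ge1,\end{cases}\qquad U_n=b_ne_{\lambda_n}.$$

The function $V_n$ is nonincreasing, and $V_n/\sigma$ is nondecreasing on $(0,1)$. Hence $V_n\le U_n$ on $(0,\lambda_n)$ and $V_n\ge U_n$ on $(\lambda_n,\theta)$. Also $\int_{\lambda_n}^\theta U_n=b_nf^*(\lambda_n)$.

Let $g_n=\min\{h_n,U_n\}$. Below $\lambda_n$ we have $g_n=h_n$. Above $\lambda_n$ we have $h_n-g_n\le V_n-U_n\le\pi(V_n-U_n)$. So (4) gives

$$\pi X_n\le\frac1{\lambda_n}\Big(\int g_n-\pi b_nf^*(\lambda_n)\Big).\tag{10}$$

Relabel the rounds so that $\lambda_1\le\dots\le\lambda_N$, and define $O_n$ by (P2). Since $g_i\le U_i$ and $\sum_ig_i\le1$, we have $\sum_{i\le n}\int g_i\le O_n$ for every $n$. Multiplying by $1/\lambda_n-1/\lambda_{n+1}\ge0$, with $1/\lambda_{N+1}=0$, and summing gives

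$$\sum_n\frac1{\lambda_n}\int g_n\le\sum_n\frac{O_n-O_{n-1}}{\lambda_n}.$$

Together with (10), this shows that $\pi\sum_nX_n\le\Psi_N(\pi)$. If $\Psi_N(\pi)\le\pi$, then CPA($\pi$) is feasible.

*Lower bound.* Choose $b_n,\lambda_n$ for which the sum in (P2) exceeds $\pi$. Delete the indices with $b_n=0$, which contribute nothing. Define the remaining states as follows.

- If $\lambda_n<1$, take $R_n(x)=b_nf(x/b_n)$ with rate limit $\min\{1,b_n\sigma(0+)\}$. Its base price is $1$ and its level function is $\min\{1,b_n\sigma\}$.
- If $\lambda_n\ge1$, take $R_n(x)=\lambda_nx$ with rate limit $b_n$. Its level function is $b_ne_{\lambda_n}$.

Add an idle state with revenue $x$ on $[0,\epsilon]$. This system is $\sigma$-regular. By Lemma 1, its prefix optima are the numbers $O_n$ of (P2), and $R_n^*(\lambda_n)\le b_nf^*(\lambda_n)$. The left side of (9) therefore exceeds $\pi$ by a positive amount independent of $\epsilon$. So (9) fails for small $\epsilon$. $\square$

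### C.2 Proof of Proposition 1

The case $N=1$ is handled as in Appendix A.4, so let $N\ge2$.

For $\ell<1$ we have $f^*(\ell)/\pi<f(\sigma(\ell))$. Thus $\xi$ is well defined and continuously differentiable, with $\xi(1)=0$. The function $\kappa$ is nonincreasing, with $\kappa(1)=1$. Differentiating $\pi f(\xi)=f^*$ gives $\pi\xi'=-\sigma\kappa$. Hence

$$\int_\ell^1\sigma=\pi f(\xi(\ell)),\qquad\int_\ell^1\sigma\kappa=\pi\xi(\ell).\tag{11}$$

Fix $\lambda\in(0,1)$. The set on which $1-\lambda\kappa>0$ is an interval with right endpoint $1$. By monotone convergence and (11),

$$\int_0^1\sigma\,(1-\lambda\kappa)_+=\sup_{0<\ell\le1}\pi\big(f(\xi(\ell))-\lambda\xi(\ell)\big)\le\pi f^*(\lambda)=\pi\int_\lambda^1\sigma.\tag{12}$$

Let $\phi(p)=(1-\lambda\kappa(p))_+-\pi\mathbf 1_{\{p>\lambda\}}$. This function is nonnegative on $(0,\lambda)$ and negative on $(\lambda,1)$. For a state $z$, put $r=\nu_z(\lambda)/\sigma(\lambda)$. Regularity gives $\nu_z\phi\le r\sigma\phi$ on $(0,1)$, so (12) implies $\int_0^1\nu_z\phi\le0$.

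Now take $\beta=1$, with $k=\kappa$ on $(0,1)$ and $k=1/\theta$ on $[1,\theta)$. On $[1,\theta)$ we have $(1-\lambda k)_+\le1\le\pi$. Combined with the previous paragraph, this proves (6). Lemma 3 gives

$$\pi\sum_nX_n\le K(\pi)+F_N(\theta)-1\le\pi.\qquad\square$$

### C.3 Proof of Corollary 1

In our units, $R(x,z)=W\ln(1+P_zx/W)$ for some $W>0$, with $P_z\ge1$. Take $\sigma(p)=1/p-1$, so that $f(x)=\ln(1+x)$. For $p\in(0,1)$,

$$\frac{\nu_z(p)}{\sigma(p)}=\min\Big\{\frac{\delta_z}{\sigma(p)},\ W\,\frac{1-p/P_z}{1-p}\Big\}.$$

Both terms are nondecreasing in $p$, so the system is $\sigma$-regular.

Here $f^*(\ell)=\ell-1-\ln\ell$ and $\kappa=e^{f^*/\pi}$. Since $\kappa(\ell)\le\ell^{-1/\pi}$, the integral $K=K(\pi)$ is finite, and $\ell\kappa(\ell)\to0$ as $\ell\to0$. Integration by parts and $\kappa\ge1$ give

$$K=1+\frac1\pi\int_0^1(1-\ell)\kappa(\ell)\,d\ell\le1+\frac{K-1/2}{\pi}.$$

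Hence $K-1\le1/(2(\pi-1))$. The stated $\pi$ satisfies $\pi>1$ and $(\pi-F)(\pi-1)=1/2$, so Proposition 1 applies. The bound $\pi\le F+1/\sqrt2$ follows from $\sqrt{(F-1)^2+2}\le F-1+\sqrt2$.

For the lower bound, we may assume that $N\ge2$. Use states with base prices $q_j=\theta^{(j-1)/(N-1)}$ and rate limit $1$, together with an $\epsilon$-idle state of base price $1$. With $\lambda_j=q_j$, we have $R_j^*(\lambda_j)=0$, and $O_j\to q_j$ as $W\to\infty$. The left side of (9) tends to $F$. Any ratio below $F$ therefore violates (9) when $W$ is large and $\epsilon$ is small. $\square$

### C.4 Proof of Corollary 2

Take $\sigma(p)=1-p$, so that $f(x)=x-x^2/2$ on $[0,1]$. Then

$$\kappa(\ell)=\big(1-(1-\ell)^2/\pi\big)^{-1/2},\qquad K(\pi)=\sqrt\pi\,\arcsin(1/\sqrt\pi).$$

The function $K$ is continuous, decreasing, and greater than one. Hence $\pi_\theta$ exists and is unique.

*Upper bound.* Write $R'(x,z)=P_z-\psi(x)$, where $\psi(x)=\varphi_z(x)+x\varphi_z'(x)$. Convexity gives $\psi(\rho x)\le\rho\psi(x)$ for $0<\rho<1$.

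Let $0<p<p'<1$ and $\rho=(1-p')/(1-p)$. If $\psi(x)<P_z-p$, then

$$\psi(\rho x)<\rho(P_z-p)\le P_z-p',$$

because $P_z\ge1$. Thus $\nu_z(p')\ge\rho\,\nu_z(p)$, and the system is $\sigma$-regular. Since $F_N(\theta)-1\le\ln\theta$, Proposition 1 applies with $\pi=\pi_\theta$.

*Lower bound.* It suffices to consider $1<\pi<\pi_\theta$, for which $\pi<K(\pi)+\ln\theta$. Fix positive integers $H,J,I$, and let $N\ge J+I$. We choose a point of (P2).

For $n\le J$, take $b_n=1/H$ and $\lambda_n=1/\kappa(\ell_n)$, where $\ell_n=(1-H/n)_+$. These $\lambda_n$ are nondecreasing and less than one. For this shape, (11) extends to $\ell=0$ by continuity.

For $p>\ell_n$ we have $n\sigma(p)/H<1$, so $O_n-O_{n-1}\ge f^*(\ell_n)/H$. Since $\lambda_n=f'(\xi(\ell_n))$, we also have $f^*(\lambda_n)=f(\xi(\ell_n))-\lambda_n\xi(\ell_n)$. By (11), the $n$th term of (P2) is therefore at least

$$\frac{\pi\xi(\ell_n)}H=\frac1H\int_{\ell_n}^1\sigma\kappa.$$

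For $p\in(0,1)$, at least $\min\{J,\ H/(1-p)-1\}$ indices $n\le J$ satisfy $\ell_n<p$. The first $J$ terms thus sum to at least

$$\int_0^1\kappa(p)\min\Big\{\frac{J(1-p)}H,\ 1-\frac1H\Big\}dp,$$

which tends to $(1-1/H)K(\pi)$ as $J\to\infty$.

For $i=1,\dots,I$, take $b_{J+i}=1$ and $\lambda_{J+i}=\theta^{i/I}$. Then $O_J\le1$ and $O_{J+i}=\theta^{i/I}$. These terms sum to at least $I(1-\theta^{-1/I})$, which tends to $\ln\theta$ as $I\to\infty$. For the remaining indices, take $b_n=0$ and $\lambda_n=\theta$.

Choosing $H$ and $I$ large, and then $J$ large, makes the total exceed $\pi$. The construction in Appendix C.1 now gives a system in which no algorithm is $\pi$-competitive. Its revenues are linear or of the form $x(1-Hx/2)$, so they have the required form.

The idle state may be replaced by $x(1-x/(2\epsilon))$ on $[0,\epsilon]$. Every rate limit is then the maximizer of the corresponding revenue formula on $[0,1]$. The lower bound therefore also applies to the model of [7], which has no separate rate limits. $\square$
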